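\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Optimal Number of Steps and Critical Batch Size over a Box]
{Optimal Number of Steps and Critical Batch Size for the Averaged Variational Inequality of a Nonconvex Loss over a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Iiduka derived a critical batch size for adaptive methods from a bound on an averaged variational inequality, assuming that distances are bounded in every coordinate. We determine how far that bound can be improved for smooth nonconvex losses. Let the test points range over $[-D,D]^d$, and measure smoothness in the maximum norm. With gradient Lipschitz constant $L_1$, initial gap $\Delta\le L_1D^2$, variance $\sigma^2$, and batch size $b$, the optimal number of steps for a small precision $\ep$ is
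$D^2\ep^{-2}(L_1\Delta+d\sigma^2/b)$ up to logarithmic factors, provided that $d\ge L_1\Delta D^2/\ep^2$. The lower bound holds for all randomized optimizers. Its first term survives exact derivatives, whereas order $\ep^{-1}$ steps then suffice for convex losses or Euclidean balls. For losses with Lipschitz Hessian, the first term drops to order $\ep^{-3/2}$ and no further. An adaptive method with a nondecreasing diagonal preconditioner attains both rates together with the optimal number of samples, which determines the worst-case critical batch size.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
Enlarging the batch shortens the training of a neural network only up to a point. In experiments, the number of steps $K$ falls in inverse proportion to the batch size $b$ until $b$ reaches a critical value, and then it levels off \cite{shallue,zhang19}. Recent analyses of this effect treat particular momentum methods \cite{morwani,wang26}.

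Iiduka \cite{iiduka} studied the effect for a nonconvex loss $f$ and optimizers with nondecreasing diagonal preconditioners. Progress is measured there by
\begin{equation}\label{measure}
\V(K,\theta):=\frac1K\sum_{k=1}^K\E\ip{\nabla f(\theta_k)}{\theta_k-\theta},
\end{equation}
where $\theta_k$ are the iterates and $\theta$ is a test point. The target is $\V(K,\theta)\le\ep$; our $\ep$ is the $\epsilon^2$ of \cite{iiduka}. Each coordinate of $\theta_k-\theta$ is assumed to be bounded, so the natural domain is a box $\cS=[-D,D]^d$. Suppose that the iterates lie in $\cS$, the gradients have Euclidean norm at most $P$, and the variance is at most $\sigma^2$. With the best parameters, \cite[Theorem 3.1]{iiduka} guarantees the target once
\begin{equation}\label{source}
K\ge\frac{4D^2}{\ep^2}\Big(dP^2+\frac{d\sigma^2}{b}\Big).
\end{equation}

Averages of the form \eqref{measure} also define accuracy certificates \cite{nor} and expected variational inequalities \cite{evi}. For exact, Lipschitz continuous gradients, the following is known. On a Euclidean ball, the analysis of the prox-method \cite{nem} gives $O(\ep^{-1})$ steps without convexity. On a box, the Frank--Wolfe method takes $O(\ep^{-1})$ steps for convex losses \cite{jaggi}, which is optimal up to a logarithm \cite{gn,dg}. For nonconvex losses it takes $O(\ep^{-2})$ steps \cite{lj}, and its stochastic version uses $O(\ep^{-4})$ samples \cite{reddi}.

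\subsection{Motivation}
The quantity called the lower bound of $K$ in \cite{iiduka} comes from solving an upper estimate of $\V$ for $K$. It is a sufficient number of steps and does not exclude faster optimizers.

Lower bounds for finding stationary points \cite{carmon,zhou} do not exclude them either, because gradients at different iterates can cancel in \eqref{measure}. On a Euclidean ball this cancellation reduces $\ep^{-2}$ to $\ep^{-1}$. Euclidean constructions that do apply to \eqref{measure}, such as that of \cite{hss}, are therefore limited to $\ep^{-1}$. To our knowledge, the best previous lower bound for smooth losses on a box with exact gradients has the convex order $\ep^{-1}$.

This gap matters for the batch size. The level at which $K$ stops decreasing determines where the stochastic first-order oracle (SFO) complexity $Kb$ starts to grow.

\subsection{Goal}
Our goal is to find the least number of steps $K^\star(b)$ that any optimizer can guarantee. Let $L_1$ and $L_2$ be the Lipschitz constants of the gradient and Hessian for the maximum norm, and let $\Delta$ be the initial gap. In the range of parameters given in Section \ref{sec:3}, we prove that, up to logarithmic factors,
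\begin{align}
K^\star(b)&\asymp\frac{L_1\Delta D^2}{\ep^2}+\frac{d\sigma^2D^2}{b\ep^2}
&&\text{(Lipschitz gradient)},\label{rate1}\\
K^\star(b)&\asymp\frac{\Delta\sqrt{L_2D^3}}{\ep^{3/2}}+\frac{d\sigma^2D^2}{b\ep^2}
&&\text{(Lipschitz gradient and Hessian)}.\label{rate2}
\end{align}
Thus, for smooth losses, $dP^2$ in \eqref{source} can be replaced by $L_1\Delta$ and by nothing essentially smaller, while $d\sigma^2/b$ cannot be improved.

The main result is the lower bound on the first terms. It holds for randomized optimizers in a dimension proportional to the number of steps. Its building block is a locally smoothed maximum with offsets, as in Guzm\'an and Nemirovski \cite{gn}, and the reduction to a guessing problem is in the spirit of \cite{bgp}. The new step is to connect about $\Delta/\ep$ such blocks in series without adding up their smoothness constants, while keeping every term of \eqref{measure} nonnegative at one test point. The lower bound on the noise term is a standard testing argument \cite{agarwal}.

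The matching optimizer combines the random interpolation of continuized acceleration \cite{even,ww} with a movement-based diagonal scaling of the type introduced by Ene, Nguyen, and Vladu \cite{env}. Analyses of such scalings assume that one diagonal matrix bounds the curvature everywhere, which is stronger than smoothness in the maximum norm; see \cite{balles} for the relation between the two. The new step here is to obtain such a matrix along the trajectory from Grothendieck's inequality and the Lipschitz continuity of the Hessian.

\section{Nonconvex Optimization and Optimizers}
\subsection{Nonconvex optimization over a box}
Let $[n]:=\{1,\dots,n\}$ and $\cS:=[-D,D]^d$. The norm of a $q$-linear form $M$ is
\[
\|M\|:=\sup\{|M[v_1,\dots,v_q]|:\|v_1\|_\infty,\dots,\|v_q\|_\infty\le1\}.
\]
In particular, gradients are measured in the $\ell_1$ norm. Fix an integer $p\ge1$, positive numbers $L_1,\dots,L_p,\Delta$, and $\sigma\ge0$. We consider all losses and oracles satisfying the following conditions.
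\begin{enumerate}
\item[(C1)] $f\in C^p(\R^d)$, and $\|\nabla^qf(x)-\nabla^qf(y)\|\le L_q\|x-y\|_\infty$ for all $x,y$ and all $q\in[p]$.
\item[(C2)] $f(0)-\inf f\le\Delta$.
\item[(C3)] Each oracle call at $x$ uses a fresh independent sample and returns a vector $\mathsf G$ with $\E\mathsf G=\nabla f(x)$ and $\E\|\mathsf G-\nabla f(x)\|_2^2\le\sigma^2$.
\end{enumerate}
Condition (C3) is the noise model of \cite{iiduka}. Conditions (C1) and (C2) are not assumed there, and imposing them makes a lower bound stronger. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

\subsection{Optimizers}
At each of $K$ steps, an \emph{optimizer} chooses a point of $\R^d$ and receives $b$ stochastic gradients at that point. It then outputs $\hat\theta\in\R^d$. Its choices are arbitrary measurable functions of earlier responses and its own randomness, and it knows all the parameters. We let $K^\star(b)$ be the least $K\ge1$ for which some optimizer guarantees
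\begin{equation}\label{target}
\E\ip{\nabla f(\hat\theta)}{\hat\theta-\theta}\le\ep\qquad\text{for all }\theta\in\cS
\end{equation}
under (C1)--(C3). If $\hat\theta$ is a uniformly chosen iterate, the left-hand side is $\V(K,\theta)$. A lower bound on $K^\star(b)$ therefore covers every method in \cite{iiduka}, as well as any other weighting of the iterates.

The upper bounds are attained by Algorithm \ref{algo}, for the measure \eqref{measure} itself. Its iterates stay in $\cS$, and $1-1/w$ plays the role of a momentum coefficient.

\begin{algorithm}
\caption{Adaptive method with random interpolation}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $w\ge1$, $h>0$, $K\ge1$
\STATE $y_0:=0$, $z_1:=0$, $h_{1,i}:=h$ $(i\in[d])$
\FOR{$k=1,\dots,K$}
\STATE Draw $\rho_k\in[0,1]$ independently with density $w(1-\rho)^{w-1}$
\STATE $y_k:=(1-\rho_k)y_{k-1}+\rho_kz_k$
\STATE $\theta_k:=(1-1/w)y_k+z_k/w$
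\STATE $g_k:=$ the mean of $b$ stochastic gradients at $\theta_k$
\STATE $z_{k+1,i}:=$ the point of $[-D,D]$ nearest to $z_{k,i}-g_{k,i}/h_{k,i}$ $(i\in[d])$
\STATE $h_{k+1,i}:=h_{k,i}\{1+(z_{k+1,i}-z_{k,i})^2/(16D^2)\}$ $(i\in[d])$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:3}
Define
\[
\nu_q:=\Big(\frac{L_qD^{q+1}}{\ep}\Big)^{1/q},\qquad
N_p:=\frac{\Delta}{\ep}\min_{q\in[p]}\nu_q,
\]
and the logarithmic factors
\[
m:=p+2+\lceil\log_2N_p\rceil,\qquad \ell:=1+\log d.
\]
As $\ep\to0$, $N_p$ has order $\ep^{-(p+1)/p}$. The first term of \eqref{rate1} is $N_1$, and that of \eqref{rate2} is $N_2$ for small $\ep$. All the theorems are proved in the Appendix.

\subsection{Lower bound of $K$}
We use the following condition.
\begin{enumerate}
\item[(R)] $\ep\le\Delta\le\min_{q\in[p]}L_qD^{q+1}$.
\end{enumerate}
If $\Delta$ exceeds the minimum in (R), the theorem can be applied with that minimum in place of $\Delta$, since this shrinks the class of losses.

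\begin{thm}\label{thm:lower}
For every $p\ge1$ there is $c>0$ with the following property. Suppose that (R) holds and $\ep\le c\Delta/m^p$. Then, for all $d,b\ge1$ and $\sigma\ge0$,
\[
K^\star(b)\ge\max\Big\{c\min\Big\{d,\frac{N_p}{m^{p+1}}\Big\},\
\frac{d\sigma^2D^2}{64\,b\,\ep^2}\Big\}.
\]
The first bound remains valid if every step returns the germ of $f$ at the chosen point, and hence its exact value and derivatives there.
\end{thm}

The losses that give the first bound are described in Section \ref{sec:4}. Their gradients have norm $O(\Delta/D)$, so they satisfy the bounded gradient condition of \cite{iiduka}. Each also has a point $\theta^*\in\cS$ with $\ip{\nabla f(x)}{x-\theta^*}\ge0$ for all $x\in\R^d$. The difficulty is thus present even for losses that are nondecreasing along every ray from a global minimizer.

\subsection{Upper bound of $K$}
Put $h_\sigma:=(\sigma/D)\sqrt{2K/(db)}$.

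\begin{thm}\label{thm:upper}
Suppose that (C1)--(C3) hold, and let $w\ge1$ and $K\ge1$. Algorithm \ref{algo} satisfies the following for all $\theta\in\cS$.
\begin{enumerate}
\item[(i)] If $h=h_\sigma+2w\Delta/(dD^2)$, then
\[
\V(K,\theta)\le\frac{2w\Delta}{K}+\frac{2L_1D^2}{w}+\sigma D\sqrt{\frac{2d}{Kb}}.
\]
\item[(ii)] If $p\ge2$ and $h=h_\sigma+5\bar\tau/(wd)$, where $\bar\tau:=2L_1+10L_2DK/w$, then
\[
\V(K,\theta)\le\frac{w\Delta}{K}+\frac{25\,\ell L_1D^2}{wK}
+\frac{127\,\ell L_2D^3}{w^2}+\sigma D\sqrt{\frac{2d}{Kb}}.
\]
\end{enumerate}
\end{thm}

The gain in (ii) comes from the adaptive scaling. The iterates travel an expected distance $O(DK/w)$ in the maximum norm. All the Hessians along such a path lie below one diagonal matrix whose expected trace is at most $\bar\tau$, and the preconditioner adapts to this unknown matrix at the cost of the factor $\ell$.

Together, the two theorems determine the SFO complexity.

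\begin{thm}\label{thm:sfo}
Let $p\in\{1,2\}$ and $d\ge N_p$, and suppose that the assumptions of Theorem \ref{thm:lower} hold. If $p=2$, suppose also that $\ep\le\Delta L_2D/L_1$. Define
\[
b^\star:=\frac{d\sigma^2D^2}{\ep^2N_p}.
\]
Then, for all $b\ge1$,
\[
cN_p\Big(\frac{b}{m^{p+1}}+b^\star\Big)\le K^\star(b)\,b\le CN_p\big(\ell^{(p-1)/2}\,b+b^\star\big).
\]
\end{thm}

\subsection{Discussion}
Up to logarithmic factors, the optimal SFO complexity is constant for $b\le b^\star$ and proportional to $b$ afterwards. For small $\ep$, the critical batch size is
\[
b^\star=\frac{d\sigma^2}{L_1\Delta}\quad(p=1),\qquad
b^\star=\frac{d\sigma^2}{\Delta}\sqrt{\frac{D}{L_2\ep}}\quad(p=2).
\]
The first value does not depend on the precision. In both cases $b^\star$ is the end of a flat region. It is not a strict minimizer of $K^\star(b)b$, because $b$ steps with batch size one can simulate one step with batch size $b$. The strict minimizers in \cite{iiduka} belong to bounds in which the learning rate is held fixed.

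With exact derivatives up to order $p$, Theorem \ref{thm:lower} is tight up to logarithms for every $p$ when $d\ge N_p$. This follows from the usual analysis of regularized Taylor models \cite{birgin}, which we recall for the box. Choose $q$ that minimizes $\nu_q$. Starting from the origin, move from $x$ to a minimizer $x^+$ over $\cS$ of the $q$th Taylor polynomial at $x$ plus $L_q\|\cdot-x\|_\infty^{q+1}$. With $t:=\|x^+-x\|_\infty$, Taylor's theorem and first-order optimality give
\[
f(x^+)\le f(x)-\tfrac12L_qt^{q+1},\qquad
\max_{\theta\in\cS}\ip{\nabla f(x^+)}{x^+-\theta}\le2(q+2)DL_qt^q.
\]
The shortest of $K$ moves has $t^{q+1}\le2\Delta/(L_qK)$, so $K=O(N_p)$ makes the maximum at most $\ep$. In this oracle model, therefore, the averaged inequality on a high-dimensional box is essentially as hard as the inequality at a single point.

\section{Hard Examples}\label{sec:4}
Let $T,n\ge1$ be integers with $Tn\le\min\{d,2^m\}$. Fix $\psi\in C^\infty(\R)$ with $\psi=0$ on $(-\infty,2]$, $\psi'>0$ on $(2,9)$, and $\psi=1$ on $[9,\infty)$. Put $c_0:=\min_{[3,8]}\psi'>0$ and $\chi(t):=\int_0^t\psi$. For a vector $u$ with at most $2^m$ entries, define
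\[
A(u):=\Big(\sum_i\max\{u_i,0\}^m\Big)^{1/m},\qquad\Psi(u):=\psi(A(u)).
\]
Both are zero for the empty vector. The function $\Psi$ is a smooth test of whether some entry is large. A scalar added to a vector is added to every entry.

Split $a\in\R^{Tn}$ into blocks $a^1,\dots,a^T\in\R^n$. Write $a^{<j}$ and $a^{\le j}$ for the first $j-1$ and the first $j$ blocks. Define
\begin{align*}
R_j(a)&:=\sum_{r=-2000n}^{75n}\{1-\Psi(a^j+r)\},&
Q_j(a)&:=1-\Psi\Big(\frac{a^{<j}}{n}+84\Big),\\
W_j(a)&:=\Psi\Big(\frac{a^{\le j}}{12n}+10\Big),&
F(a)&:=\sum_{j=1}^T\{nW_j(a)-Q_j(a)R_j(a)\}.
\end{align*}
The term $-R_j$ behaves like a smoothed maximum of block $j$ and depends only on the entries close to that maximum. It has high curvature. The gate $Q_j$ switches it off until all earlier blocks have been lowered, so at most one such term is curved at any point. The term $W_j$ supplies a gradient while the next gate opens. Both $Q_j$ and $W_j$ vary on the long scale $n$, which keeps their total curvature small.

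Give each coordinate $t\in[Tn]$ a \emph{label} $(s_t,o_t)\in\{-1,1\}\times[n]$. For $x\in\R^d$ and $t\in[Tn]$, put
\[
a_t(x):=\frac{200n}{D}s_tx_t-o_t,\qquad v_t(x):=\frac{|x_t|}{D}-1.
\]
The hard loss is
\begin{equation}\label{hard}
f(x):=\frac{\ep}{c_0n}F(a(x))+\ep\,\chi(A(v(x))).
\end{equation}
Its second term does not depend on the labels and serves only to handle outputs far outside the box. The test point is $\theta^*\in\cS$, with $\theta^*_t:=-Ds_t$ for $t\le Tn$ and $\theta^*_t:=0$ otherwise.

The Appendix shows that $\ip{\nabla f(x)}{x-\theta^*}\ge6\ep$ unless all $Tn$ entries of $a(x)$ are below $-n$. It also shows that, for random labels, one step exposes only $O(1)$ labels on average.

\section{Conclusion}
For the averaged variational inequality over a high-dimensional box, the number of steps that no batch size can remove has order $\ep^{-2}$ for losses with Lipschitz gradient and $\ep^{-3/2}$ for losses that also have Lipschitz Hessian, up to logarithms. One adaptive method attains these orders with the optimal number of samples. The results are worst-case statements and do not locate the critical batch size of a particular network. We have not determined the logarithmic factors or the complexity for $d<N_p$. For $p\ge3$, our bounds leave the exponent for optimizers that use only gradients between $(p+1)/p$ and $3/2$.

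\appendix
\section{Appendix}
\subsection{Lemmas}
Lemmas \ref{lem:A}--\ref{lem:hide} concern the construction in Section \ref{sec:4}, where $m\ge p+2$. Lemmas \ref{lem:key} and \ref{lem:groth} are used for the upper bound.

\begin{lem}\label{lem:A}
The functions $\Psi$ and $\chi\circ A$ are $C^{p+1}$ and have the following properties.
\begin{enumerate}
\item[(a)] They are nondecreasing in each entry. They are unchanged when nonpositive entries are deleted, and their partial derivatives in such entries vanish.
\item[(b)] $\Psi(u)=0$ if $\max u\le1$, and $\Psi(u)=1$ if $\max u\ge9$.
\item[(c)] $\sum_i\partial_i\Psi(u)\ge c_0$ if $\max u\in[3,4]$.
\item[(d)] Their derivatives of order $q\in[p+1]$ have norm at most $Cm^{q-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $u_i^+:=\max\{u_i,0\}$. The function $\Phi:=A^m=\sum_i(u_i^+)^m$ is $C^{m-1}$, and both functions vanish where $A<2$. This gives the regularity, and (a) is immediate. Since there are at most $2^m$ entries,
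\[
\max_iu_i^+\le A(u)\le2\max_iu_i^+,
\]
which gives (b). In (c) we have $A(u)\in[3,8]$ and
$\sum_i\partial_iA=\sum_i(u_i^+/A)^{m-1}\ge\sum_i(u_i^+/A)^m=1$.

For (d), first suppose that $A(u)=1$. The form $\nabla^q\Phi(u)$ is diagonal, so H\"older's inequality gives
\[
\|\nabla^q\Phi(u)\|\le m^q\sum_i(u_i^+)^{m-q}\le m^q(2^m)^{q/m}=(2m)^q.
\]
For $k\ge1$, the $k$th derivative of $t\mapsto t^{1/m}$ at $1$ has absolute value at most $(k-1)!/m$. Fa\`a di Bruno's formula yields $\|\nabla^qA(u)\|\le Cm^{q-1}$. As $\nabla^qA$ is positively homogeneous of degree $1-q\le0$, this bound holds wherever $A\ge1$.

The derivatives of $\psi$ and $\chi$ of orders $1,\dots,p+1$ are bounded. In a second application of the formula, a partition into $k\ge1$ parts thus contributes at most $Cm^{q-k}$.
\end{proof}

\begin{lem}\label{lem:F}
Let $a\in\R^{Tn}$ and $\mu_j:=\max a^j$.
\begin{enumerate}
\item[(a)] $\partial_tF(a)\ge0$ for all $t$, with equality if $a_t\le-120n$. Moreover, $\sup F-\inf F\le CnT$.
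\item[(b)] If $-72n<\max a\le2000n$, then $\sum_t\partial_tF(a)\ge c_0/12$.
\item[(c)] $\|\nabla^{q+1}F(a)\|\le Cm^q(1+T/n^q)$ for $0\le q\le p$.
\item[(d)] Suppose that $\mu_j\ge-n$, and let $J$ be the set of coordinates $t$ in block $j$ with $a_t\ge\mu_j-9$. Near $a$, $F$ equals a function that is specified by $j$ and $J$ and involves only the coordinates in $J$ and in the first $j-1$ blocks.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The functions $Q_j$ and $R_j$ are nonnegative and nonincreasing in each entry, and $W_j$ is nondecreasing. Hence every term in the product-rule expansion of $\partial_tF$ is nonnegative. If $a_t\le-120n$, the corresponding entry in every argument of $\Psi$ is nonpositive. Finally, $Q_j,W_j\in[0,1]$ and $0\le R_j\le2076n$.

(b) Let $j$ be the first block with $\mu_j>-72n$. Suppose that $j=1$ or $\max a^{<j}\le-84n$. Then $Q_j(a)=1$. The integer $r:=\lceil3-\mu_j\rceil$ lies in $[-2000n,75n]$ and satisfies $\mu_j+r\in[3,4]$. By Lemma \ref{lem:A}(c), this term of $R_j$ contributes at least $c_0$.

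Otherwise, $\max a^{<j}\in[-84n,-72n]$. The largest entry in the argument of $W_{j-1}$ then lies in $[3,4]$, and $nW_{j-1}$ contributes at least $c_0/12$. In both cases the remaining contributions are nonnegative.

(c) By Lemma \ref{lem:A}(d), the derivative of order $q+1$ of each $nW_j$ has norm at most $Cm^q/n^q$. Let $j^*$ be the first block with $\mu_{j^*}>-75n$, or $T+1$ if there is none. We consider three cases.

For $j<j^*$, every $\Psi(a^j+r)$ vanishes near $a$. Thus $R_j$ is locally a constant of size $O(n)$, and $Q_jR_j$ contributes at most $Cm^q/n^q$.

For $j>j^*$, the largest entry of $a^{<j}/n+84$ exceeds $9$, so $Q_j$ vanishes near $a$.

For $j=j^*$, a term of $R_j$ is locally constant unless $\mu_j+r\in[1,9]$, which holds for at most nine integers $r$. Hence, for $k\in[p+1]$,
\[
\|\nabla^kR_j(a)\|\le Cm^{k-1},\qquad\|\nabla^kQ_j(a)\|\le Cm^{k-1}/n^k.
\]
Together with $R_j\le2076n$ and $Q_j\le1$, Leibniz's rule bounds this contribution by $Cm^q$. Summing over $j$ proves (c).

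(d) Near $a$, we have $W_l=1$ for $l\ge j$ and $Q_l=0$ for $l>j$. Therefore, near $a$,
\[
F=\sum_{l<j}(nW_l-Q_lR_l)+n(T-j+1)-Q_jR_j.
\]
Only $R_j$ involves block $j$. In each of its terms we may locally delete the coordinates outside $J$. Indeed, if $\mu_j+r>9$, then $\Psi(a^j+r)=1$ near $a$, both before and after the deletion. If $\mu_j+r\le9$, the deleted entries are negative near $a$.
\end{proof}

\begin{lem}\label{lem:f}
There is $C_0\ge1$, depending only on $p$, such that the loss \eqref{hard} satisfies the following for every choice of labels.
\begin{enumerate}
\item[(a)] $f(0)-\inf f\le C_0\ep T$, and $\|\nabla^{q+1}f(x)\|\le C_0\ep m^q(n^q+T)/D^{q+1}$ for all $x$ and $0\le q\le p$.
\item[(b)] For all $x\in\R^d$, $\ip{\nabla f(x)}{x-\theta^*}\ge0$. If $\max a(x)\ge-n$, this inner product is at least $6\ep$.
\end{enumerate}
\end{lem}

\begin{proof}
The entry $v_t(x)$ is negative near $x_t=0$, so the second term of \eqref{hard} is $C^{p+1}$. It is nonnegative and vanishes at the origin. The map $x\mapsto a(x)$ is affine, with Lipschitz constant $200n/D$ in the maximum norm. Thus (a) follows from Lemmas \ref{lem:A}(d) and \ref{lem:F}(a),(c).

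For (b), note that $a_t(\theta^*)<-200n$. By Lemma \ref{lem:F}(a), $a_t(x)-a_t(\theta^*)\ge80n$ whenever $\partial_tF(a(x))\ne0$. The first term of \eqref{hard} therefore contributes at least
\begin{equation}\label{first}
\frac{80\ep}{c_0}\sum_t\partial_tF(a(x))\ge0.
\end{equation}
Next, $\operatorname{sign}(x_t)(x_t-\theta_t^*)/D\ge v_t(x)$. By Euler's identity for $A$, the second term contributes at least
$\ep\,\psi(A(v(x)))A(v(x))\ge0$.

If $|x_t|>10D$ for some $t\le Tn$, the latter quantity is at least $9\ep$. Otherwise $\max a(x)\le2000n$. If in addition $\max a(x)\ge-n$, then Lemma \ref{lem:F}(b) makes \eqref{first} at least $80\ep/12>6\ep$.
\end{proof}

\begin{lem}\label{lem:hide}
Let the labels be independent and uniform. If an optimizer receives the germ of \eqref{hard} at $K$ adaptively chosen points and outputs $\hat\theta$, then
\[
\mathbb P\{\max a(\hat\theta)<-n\}\le\frac{44(K+1)}{Tn}.
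\]
\end{lem}

\begin{proof}
Condition on the randomness of the optimizer. We produce its responses by asking questions of the form ``does coordinate $t$ have label $(s,o)$?''

Every coordinate is initially \emph{open}. A \emph{test} is a question about an open coordinate that has not been asked before. A coordinate becomes \emph{closed} after a positive test or after $n$ negative tests, and its label is then disclosed. The answers to questions that are not tests are already known.

Given the history, the labels of open coordinates are independent and uniform on their untested values, since each observation concerns a single coordinate. An open coordinate has between $n+1$ and $2n$ untested values. Hence every test is positive with conditional probability in $[1/(2n),1/n]$.

For a point $x$, define the \emph{level} of the question $(t,s,o)$ as $200n\,sx_t/D-o$. The level of the true label is $a_t(x)$. We process $x$ in two phases.
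\begin{enumerate}
\item[1.] Go through the blocks in order. Within a block, ask the questions of level at least $-n$ in order of decreasing level, breaking ties by a fixed rule. End the whole phase at the first positive answer.
\item[2.] If a positive answer occurred in block $j$ at level $\mu$, ask all questions about block $j$ with level in $[\mu-9,\mu]$.
\end{enumerate}

Each coordinate has at least $n$ questions of level at least $-n$, namely those with a sign $s$ such that $sx_t\ge0$. Thus, if Phase 1 passes through a block without a positive answer, all coordinates of that block are closed afterwards.

If Phase 1 ends in block $j$ at level $\mu$, then $\mu=\max a^j(x)\ge-n$. Phase 2 finds the set $J$ of Lemma \ref{lem:F}(d) and its labels, and the labels of the earlier blocks are known. The germ of $f$ at $x$ is therefore determined. If Phase 1 has no positive answer, all labels are known, and the germ is again determined. The procedure thus simulates the optimizer.

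Phase 1 ends no later than its first positive test, so it makes at most $2n$ tests in conditional expectation. For a fixed coordinate and sign, the levels are spaced by one. Phase 2 therefore makes at most $n\cdot2\cdot10=20n$ tests.

Apply the procedure to the $K$ chosen points and then to $\hat\theta$. The total number $Z$ of tests satisfies $\E Z\le22n(K+1)$. The expected number of positive tests is at most $\E Z/n$, and at most $Z/n$ coordinates are closed by negative tests. Hence the expected number of closed coordinates is at most $44(K+1)$. If $\max a(\hat\theta)<-n$, the last run of Phase 1 has no positive answer, and all $Tn$ coordinates are closed. Markov's inequality gives the claim.
\end{proof}

For Algorithm \ref{algo}, write $\|u\|_k^2:=\sum_ih_{k,i}u_i^2$ and
\[
\delta_k:=z_{k+1}-z_k,\qquad
B_k:=w\{f(\theta_k+\delta_k/w)-f(\theta_k)\}-\ip{\nabla f(\theta_k)}{\delta_k}.
\]

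\begin{lem}\label{lem:key}
Under (C1)--(C3), Algorithm \ref{algo} satisfies, for all $\theta\in\cS$,
\[
K\,\V(K,\theta)\le w\Delta+\frac{hdD^2}{2}+\frac{K\sigma^2}{bh}
+\E\sum_{k=1}^K\Big(B_k-\frac18\|\delta_k\|_k^2\Big).
\]
\end{lem}

\begin{proof}
Put $x_k:=(1-1/w)y_{k-1}+z_k/w$. Then $x_1=0$, all of $x_k,y_k,z_k,\theta_k$ lie in $\cS$, and
\begin{equation}\label{path}
\theta_k=x_k+\rho_k(z_k-x_k),\qquad x_{k+1}=\theta_k+\delta_k/w.
\end{equation}
Condition on the history before $\rho_k$ is drawn, and let $\varphi(\rho):=f(x_k+\rho(z_k-x_k))$. Since $\mathbb P\{\rho_k>\rho\}=(1-\rho)^w$,
\[
\E[\varphi(\rho_k)-\varphi(0)]=\int_0^1\varphi'(\rho)(1-\rho)^w\,d\rho
=\frac1w\E[(1-\rho_k)\varphi'(\rho_k)].
\]
As $z_k-\theta_k=(1-\rho_k)(z_k-x_k)$, taking full expectations gives
\[
\E\ip{\nabla f(\theta_k)}{\theta_k-z_k}=w\,\E[f(x_k)-f(\theta_k)].
\]
Let $\zeta_k:=g_k-\nabla f(\theta_k)$. By (C3), $\E\ip{\zeta_k}{z_k-\theta}=0$ and $\E\|\zeta_k\|_2^2\le\sigma^2/b$. Writing $\theta_k-\theta=(\theta_k-z_k)-\delta_k+(z_{k+1}-\theta)$, we obtain
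\begin{equation}\label{onestep}
\begin{split}
\E\ip{\nabla f(\theta_k)}{\theta_k-\theta}
=\E\big[&w\{f(x_k)-f(x_{k+1})\}+B_k\\
&+\ip{g_k}{z_{k+1}-\theta}-\ip{\zeta_k}{\delta_k}\big].
\end{split}
\end{equation}
The optimality condition of the projection, applied in each coordinate, gives
\[
\ip{g_k}{z_{k+1}-\theta}\le\tfrac12\big(\|z_k-\theta\|_k^2-\|z_{k+1}-\theta\|_k^2-\|\delta_k\|_k^2\big).
\]
The update of $h_{k,i}$ and the bound $|z_{k+1,i}-\theta_i|\le2D$ give
\[
\tfrac12\|z_{k+1}-\theta\|_{k+1}^2\le\tfrac12\|z_{k+1}-\theta\|_k^2+\tfrac18\|\delta_k\|_k^2.
\]
Since $h_{k,i}\ge h$, we also have $-\ip{\zeta_k}{\delta_k}\le\|\zeta_k\|_2^2/h+\frac14\|\delta_k\|_k^2$. Insert these three estimates into \eqref{onestep} and sum over $k$. The claim follows from $f(x_1)-f(x_{K+1})\le\Delta$ and $\sum_ih_{1,i}(z_{1,i}-\theta_i)^2\le hdD^2$.
\end{proof}

We use the real Grothendieck inequality in the following form; see \cite{pisier}. There is a universal constant $K_G<2$ such that, for every real $d\times d$ matrix $M$ and all vectors $u_i,u'_j$ in the unit ball of a Hilbert space,
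\[
\sum_{i,j}M_{ij}\ip{u_i}{u'_j}\le K_G\max_{x,y\in[-1,1]^d}x^\top My=K_G\|M\|.
\]
The next lemma is its standard dual form.

\begin{lem}\label{lem:groth}
For every symmetric matrix $M$, there is a diagonal matrix $\Lambda\succeq0$ with $M\preceq\Lambda$ and $\operatorname{tr}\Lambda\le2\|M\|$.
\end{lem}

\begin{proof}
The problem of minimizing $\operatorname{tr}\Lambda$ over diagonal $\Lambda\succeq0$ with $\Lambda\succeq M$ is strictly feasible and has compact sublevel sets. By semidefinite duality, its minimum equals
\[
\max\Big\{\sum_{i,j}M_{ij}X_{ij}:X\succeq0,\ X_{ii}\le1\ (i\in[d])\Big\}.
\]
Every feasible $X$ is the Gram matrix of vectors in the unit ball, so this value is at most $K_G\|M\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Take $c\le\min\{1/4,(2C_0)^{-p}\}$, and set
\[
T_0:=\frac{\Delta}{2C_0m^p\ep},\qquad n_0:=\frac{\min_{q\in[p]}\nu_q}{2C_0m}.
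\]
The assumptions give $\Delta/\ep\ge(2C_0m)^p$ and $\nu_q\ge(\Delta/\ep)^{1/q}$, so $T_0,n_0\ge1$. Let
\[
n:=\lfloor\min\{n_0,d\}\rfloor,\qquad T:=\lfloor\min\{T_0,d/n\}\rfloor.
\]
Then $T,n\ge1$, $Tn\le\min\{d,N_p\}\le\min\{d,2^m\}$, and
\begin{equation}\label{size}
Tn\ge\frac14\min\{d,T_0n_0\}=\frac14\min\Big\{d,\frac{N_p}{4C_0^2m^{p+1}}\Big\}.
\end{equation}
For $q\in[p]$, we have
\[
C_0\ep m^qn^q\le\tfrac12L_qD^{q+1},\qquad
C_0\ep m^qT\le\tfrac12\Delta\le\tfrac12L_qD^{q+1}.
\]
By Lemma \ref{lem:f}(a), the loss \eqref{hard} satisfies (C1) and (C2) for all labels. The exact gradient satisfies (C3) for every $\sigma$, and the germ determines the whole batch.

Suppose that $K+1\le Tn/88$. For uniform labels, Lemmas \ref{lem:f}(b) and \ref{lem:hide} give
\[
\E\ip{\nabla f(\hat\theta)}{\hat\theta-\theta^*}\ge6\ep\cdot\tfrac12>\ep.
\]
Some fixed choice of labels, with its fixed test point $\theta^*\in\cS$, therefore violates \eqref{target}. Hence a successful optimizer has $2K\ge K+1>Tn/88$. With \eqref{size}, this proves the first bound after $c$ is decreased.

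For the second bound, assume that $\sigma>0$. For $s\in\{-1,1\}^d$, let
\[
f_s(x):=\frac\lambda2\|x-Ds\|_2^2,\qquad\lambda:=\frac{4\ep}{dD^2}.
\]
Its Hessian is constant and has norm $\lambda d=4\ep/D^2\le L_1$, and $f_s(0)=2\ep\le\Delta$. Let the oracle add $N(0,\sigma^2I/d)$ noise. After the known vector $\lambda x$ is subtracted, the $Kb$ responses are independent $N(-\lambda Ds,\sigma^2I/d)$ vectors, regardless of the chosen points.

The laws of the responses for two sign vectors that differ in one entry have Kullback--Leibler divergence $32Kb\ep^2/(d\sigma^2D^2)$. By Pinsker's inequality, their total variation distance is at most
\[
\kappa:=\frac{4\ep}{\sigma D}\sqrt{\frac{Kb}{d}}.
\]
For uniform $s$, it follows that $\mathbb P\{s_i\hat\theta_i\le0\}\ge(1-\kappa)/2$ for every $i$. Thus
\[
\E\ip{\nabla f_s(\hat\theta)}{\hat\theta-Ds}=\lambda\,\E\|\hat\theta-Ds\|_2^2\ge2\ep(1-\kappa).
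\]
Condition \eqref{target} forces $\kappa\ge1/2$, that is, $Kb\ge d\sigma^2D^2/(64\ep^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
If $h=h_\sigma+h'$ with $h'>0$, then
\begin{equation}\label{noise}
\frac{hdD^2}{2K}+\frac{\sigma^2}{bh}\le\frac{h'dD^2}{2K}+\sigma D\sqrt{\frac{2d}{Kb}}.
\end{equation}

(i) By (C1) and $\|\delta_k\|_\infty\le2D$, we have $B_k\le L_1\|\delta_k\|_\infty^2/(2w)\le2L_1D^2/w$. Lemma \ref{lem:key} and \eqref{noise} give the claim.

(ii) Taylor's theorem gives
\begin{equation}\label{taylor}
B_k\le\frac{1}{2w}\delta_k^\top\nabla^2f(\theta_k)\delta_k+\frac{4L_2D^3}{3w^2}.
\end{equation}
Fix a realization of the run. Apply Lemma \ref{lem:groth} to $\nabla^2f(\theta_1)$ and to $\nabla^2f(\theta_k)-\nabla^2f(\theta_{k-1})$ for $2\le k\le K$. Let $\Lambda=\operatorname{diag}(\lambda_i)$ be the sum of the resulting matrices. All summands are positive semidefinite, so $\nabla^2f(\theta_k)\preceq\Lambda$ for every $k\in[K]$.

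By \eqref{path}, $\|\theta_k-\theta_{k-1}\|_\infty\le2D(\rho_k+1/w)$. Hence
\[
\operatorname{tr}\Lambda\le\tau:=2L_1+4L_2D\sum_{k=2}^K(\rho_k+1/w).
\]
Since $\E\rho_k^2=2/\{(w+1)(w+2)\}\le2/w^2$ and $4(1+\sqrt2)<10$, Minkowski's inequality gives $\E\tau^2\le\bar\tau^2$.

Fix a coordinate $i$. We have $\delta_{k,i}^2/(16D^2)\le1/4$, and $\log(1+t)\ge4t/5$ on $[0,1/4]$. Therefore
\[
\delta_{k,i}^2\le20D^2\log\frac{h_{k+1,i}}{h_{k,i}},\qquad h_{k+1,i}\le\frac54h_{k,i}.
\]
The steps with $h_{k,i}<4\lambda_i/w$ form an initial segment, and only they can contribute positively to the next sum. Telescoping over this segment gives
\[
\sum_{k=1}^K\Big(\frac{\lambda_i}{2w}-\frac{h_{k,i}}8\Big)\delta_{k,i}^2
\le\frac{10D^2\lambda_i}{w}\log_+\frac{5\lambda_i}{wh},
\]
where $\log_+t:=\log\max\{t,1\}$. Because $\lambda_i\le\tau$ and $h\ge5\bar\tau/(wd)$, the logarithm is at most $\log d+\tau/\bar\tau$.

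These estimates hold for each realization, so the dependence of $\Lambda$ on the whole run causes no difficulty. Summing over $i$, using \eqref{taylor}, and then taking expectations, we obtain
\[
\E\sum_{k=1}^K\Big(B_k-\frac18\|\delta_k\|_k^2\Big)
\le\frac{10\,\ell D^2\bar\tau}{w}+\frac{4KL_2D^3}{3w^2}.
\]
Lemma \ref{lem:key} and \eqref{noise} now give
\[
\V(K,\theta)\le\frac{w\Delta}{K}+\frac{25\,\ell D^2\bar\tau}{2wK}+\frac{4L_2D^3}{3w^2}+\sigma D\sqrt{\frac{2d}{Kb}}.
\]
Substituting the definition of $\bar\tau$ proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:sfo}}
\begin{proof}
The lower bound follows from Theorem \ref{thm:lower}, since $d\ge N_p$ and $N_pb^\star=d\sigma^2D^2/\ep^2$.

For the upper bound, output a uniformly chosen iterate of Algorithm \ref{algo}. Condition (R) gives $\nu_q\ge1$ and $N_p\ge1$.

Suppose first that $p=1$ or $\nu_1\le\nu_2$, so that $N_p=\nu_1\Delta/\ep$. Take $w=6\nu_1$ and $K=\lceil36N_p+18N_pb^\star/b\rceil$. Each of the three terms in Theorem \ref{thm:upper}(i) is at most $\ep/3$.

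Otherwise, $p=2$ and $N_2=\nu_2\Delta/\ep$. Take $w=23\sqrt\ell\,\nu_2$ and $K=\lceil92\sqrt\ell\,N_2+32N_2b^\star/b\rceil$. The first, third, and fourth terms in Theorem \ref{thm:upper}(ii) are each at most $\ep/4$. The condition $\ep\le\Delta L_2D/L_1$ is equivalent to $\nu_1/\nu_2\le N_2$, so the second term satisfies
\[
\frac{25\,\ell L_1D^2}{wK}=\frac{25\sqrt\ell\,\nu_1}{23\,\nu_2K}\,\ep\le\frac\ep4.
\]
In both cases \eqref{target} holds, and multiplying $K$ by $b$ gives the stated bound.
\end{proof}

\end{document}
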